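# The Competitive Ratio of Online Tensor Rematerialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A rematerializing runtime fits a computation into limited memory by evicting tensors and recomputing them later. Dynamic Tensor Rematerialization (DTR) makes these decisions online and comes close to optimal static plans in experiments, but its guarantee covers only linear networks. We determine, up to polylogarithmic factors, how well any online runtime can do on arbitrary computation graphs. If a program has $N$ operations, the static plan has memory $B$, and the runtime has memory $mB$ for an integer $m$, then the optimal competitive ratio is
$$\widetilde\Theta\big(B\,(N/B)^{1/m}\big).$$
This holds whenever $B\ge 10\log^2N$ and $mB\le N/(4\log N)$. The upper bound allows arbitrary tensor sizes and operator costs. A logarithmic factor of extra memory therefore removes all polynomial dependence on program length, while a factor of about $B$ remains until nearly the whole program fits in memory. We also give a deterministic polynomial-time algorithm that attains the same bound with slightly more memory and scratch space for replaying the program.

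## 1 Introduction

Checkpointing trades computation for memory. Static planners such as Checkmate (Jain et al., 2020) optimize this trade with the whole computation graph in hand. A model with data-dependent control flow reveals its graph only as it runs, so the runtime must decide what to keep without knowing what will be needed.

Kirisame et al. (2021) posed this online problem and argued, through DTR, that static planning can be dispensed with. They proved two bounds. On a linear network of $N$ layers, one eviction heuristic trains in $O(N)$ operations with memory of order $\sqrt N$. On an adversarial graph, every deterministic heuristic loses a factor $\Omega(N/B)$ to a planner that may reorder the program.

These results leave open how much advance knowledge of the graph is worth. The first concerns a single graph. The second draws its force from reordering, which eager execution does not permit and Checkmate does not use. To our knowledge, no nontrivial competitive guarantee was known for general graphs, even with extra memory. In paging, twice the memory gives a constant ratio (Sleator and Tarjan, 1985), and one might hope for the same here.

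We show that the answer is as follows, up to polylogarithmic factors.

| Online memory | Optimal ratio against static memory $B$ |
|---|---|
| $B$ | $N$ |
| $2B$ | $\sqrt{BN}$ |
| $mB$ | $B(N/B)^{1/m}$ |
| from $B\log N$ to $N/(4\log N)$ | $B$ |

After defining the problem (Sec. 2), we make three contributions:

- We give a randomized online algorithm that attains these ratios on every computation graph, with arbitrary sizes and costs (Sec. 3).
- We prove matching lower bounds for all randomized online algorithms. They hold with unit sizes and costs and without reordering (Sec. 3).
- We show that the algorithm can be run with an NP oracle, such as the integer programming solvers used for static planning. We also give a deterministic polynomial-time algorithm, based on minimum cuts, for runtimes that have scratch space for replays (Sec. 4).

## 2 Online Rematerialization

**Assumptions.** A *program* $P$ is a sequence of pure operations $1,2,\dots$, each identified with the tensor it produces. Tensor $v$ has arguments $A(v)\subseteq\{1,\dots,v-1\}$, a rational size $s(v)\ge1$, and a positive integer cost $c(v)$. Sizes and costs of sets are sums. The budget $B\ge2$ is an integer, and at most $B$ tensors fit in it. Inputs that always stay in memory are not counted. We write $P_t$ for the first $t$ operations, and $\log$ for $\log_2$.

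**Schedules.** A schedule starts with empty memory and makes two kinds of moves. It may evict a tensor for free. It may also compute $v$ at cost $c(v)$ when $A(v)$ is resident, which adds $v$ to the resident set. Every tensor must be computed, and first computations must occur in program order. Recomputation is unrestricted. The memory of a schedule is the largest size of its resident set.

Let $\mathrm{OPT}_B(P)$, or $\mathrm{OPT}$, be the least cost of a schedule with memory $B$. We consider only programs for which it is finite. The fixed order is the convention of Checkmate's frontier-advancing schedules.

**Online algorithms.** An online algorithm learns $A(t)$, $s(t)$ and $c(t)$ only after it first computes $t-1$. It knows $B$ and its own memory limit, which it must always respect. As usual, its bookkeeping is not charged. Its *competitive ratio* is the supremum of $\mathbb E[\text{cost}]/\mathrm{OPT}$ over programs with at most $N$ operations, where $N\ge B$.

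The program does not depend on the algorithm's random choices. This is the appropriate model because pure operators return the same values, and hence cause the same control flow, whatever is evicted.

**Deallocation.** Our algorithms do not need deallocation events. The programs in our lower bounds can hold every reference until they end, so such events do not help against them.

**Snapshots.** Both of our algorithms keep $m-1$ *slots*, each holding a set of tensors of size about $B$, together with working space. Each slot can be rebuilt from the previous one, at a cost that decreases geometrically with depth. The current operation can be computed cheaply from the last slot. Unlike a DTR heuristic, the algorithms may recompute a tensor before it is requested.

## 3 Formal Bounds

Throughout, let
$$\rho_m(N)=B\,(N/B)^{1/m}.$$
All hidden constants are absolute.

**Overhead on Arbitrary Graphs.** Our main algorithm assumes nothing about the graph and does not know $N$.

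**Theorem 3.1.** *For every integer $m\ge1$ there is a randomized online algorithm with memory $mB$ and competitive ratio $O(m^3\log N)\cdot\rho_m(N)$.*

*Proof Sketch.* Let $\lambda\approx(N/B)^{1/m}$. Cut an optimal schedule into $\lambda^j$ pieces of equal cost, and record the resident set at the start of each. This record has about $\lambda^jB\log N$ bits. The algorithm guesses the records for $j=1,\dots,m-1$ and keeps the current set of record $j$ in slot $j$.

Correcting the guess at level $j$ costs about $\mathrm{OPT}/\lambda^{j-1}$. We can therefore afford about one correction per bit. The difficulty is to achieve this at all levels at once, since restarting the finer levels after each coarse correction would multiply the numbers of corrections. We give every candidate a random score, with one perturbation per level scaled by the length of that level's record, and follow the best candidate. Corrections at all levels can then be charged to the decrease of the best score. Appendix A has the full proof.

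**Adversarial Overhead.** No online algorithm does substantially better, even with unlimited time to make its decisions.

**Theorem 3.2.** *The following hold for all randomized online algorithms, on programs with unit sizes and costs.*

*(a) If $B\ge10m^2$ and $N\ge12\cdot8^mB$, every algorithm with memory $mB$ has ratio $\Omega(\rho_m(N)/m^3)$. This holds on programs whose optimal schedule recomputes nothing.*

*(b) If $M\ge B$ and $N\ge4M\log(16M)$, every algorithm with memory $M$ has ratio $\Omega(B/\log^2M)$. This holds on programs whose operations have at most two arguments.*

*Proof Sketch.* For (a), each tensor depends on a sliding window of nearly $B$ predecessors. The program also makes occasional random reads into the past, at $m$ distance scales. The planner keeps the few tensors that will be read. An online algorithm needs a whole window as a checkpoint for each scale, and one more to advance the program, but it lacks room for $m+1$ windows.

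For (b), the program reads random outputs of a butterfly network. The planner computes about $B/\log M$ upcoming outputs in one pass. An online algorithm must recompute half of the inputs for each read, on average. Appendix B has the full proof.

For $m=1$, part (a) gives $\Omega(N)$. This exceeds the $\Omega(N/B)$ bound of Kirisame et al., covers randomized algorithms, and needs no reordering.

**Corollary 3.3.** *Let $m\ge1$ be an integer, $B\ge10\log^2N$, and $mB\le N/(4\log N)$. The optimal competitive ratio with memory $mB$ lies between $\Omega(\rho_m(N)/\log^3N)$ and $O(\rho_m(N)\log^4N)$.*

*Proof.* For the upper bound, apply Theorem 3.1 with $\min(m,\lceil\log N\rceil)$, noting that $\rho_{\lceil\log N\rceil}(N)\le2B\le 2\rho_m(N)$. For the lower bound, if $N\ge12\cdot8^mB$ then $m\le\log N$ and Theorem 3.2(a) applies. Otherwise $\rho_m(N)\le96B$, and Theorem 3.2(b) applies with $M=mB$. ∎

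## 4 Efficient Implementation

Implemented directly, the algorithm of Theorem 3.1 searches exponentially many candidates. The search can be handed to the kind of solver that exact static planning already uses.

**Proposition 4.1.** *For $m=O(\log N)$, the bound of Theorem 3.1 is attained by a randomized algorithm with an NP oracle, in time polynomial in $N$, $\mathrm{OPT}$, and the encoding length of the program.*

The proof is in Appendix A.5. With scratch space, neither a solver nor randomness is needed.

Call a tensor *terminal* if no operation reads it. Consider the run that computes each nonterminal tensor once, in program order, and evicts it as soon as no later nonterminal operation reads it. The *replay footprint* $W$ is the peak memory of this run.

For example, suppose gradients are accounted for separately and never recomputed, as in classical checkpointing. Backward operations then act as terminal readers of activations, and $W$ is at most the memory of a forward-only run. This holds whatever the order in which activations are read back.

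**Theorem 4.2.** *For every integer $m\ge1$ and rational $0<\varepsilon\le1/3$, there is a deterministic polynomial-time online algorithm with memory $(1+3\varepsilon)mB+W$ and competitive ratio $O(m^2/\varepsilon^2)\cdot\rho_m(N)$.*

*Proof Sketch.* For each slot, a minimum cut balances the size of a stored set against the cost of recomputing recent operations from it. This cut may move at every operation. We construct one slightly larger cut that lies behind all near-minimum cuts. It stays usable until the minimum value has risen by a fixed amount. That happens only $O(mB/\varepsilon)$ times before the value certifies that the optimal schedule has done substantial work. Appendix C has the full proof.

The programs of Theorem 3.2(a) have $W\le B$. For programs with $W\le B$ and fixed $m$, taking $\varepsilon=1/(3m)$ gives ratio $O(\rho_m(N))$ with memory $(m+2)B$, whereas ratio $\Omega(\rho_m(N))$ is unavoidable with memory $mB$.

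## 5 Related Work

**Checkpointing in Deep Learning.** Chen et al. (2016), Kumar et al. (2019), and Jain et al. (2020) plan recomputation for a known graph. Kirisame et al. (2021) introduced the online problem studied here. Later systems such as Coop (Zhang et al., 2023) refine its eviction rule and are evaluated empirically. Pagadala (2026) finds budgets at which DTR runs out of memory although smaller budgets succeed. The algorithm of Theorem 3.1 completes whenever a schedule with memory $B$ exists.

**Online Checkpoint Placement.** The closest earlier theory is that of Bern et al. (1994). They give competitive upper and lower bounds for checkpoints that can be copied and advanced along a single directed line. There one checkpoint suffices to resume the computation. In a general graph, resuming can require many tensors at once. Wang et al. (2009) reverse a chain of unknown length, and Bar-On et al. (2020) keep checkpoints evenly spaced along a growing chain. Snapshots at geometrically decreasing distances go back to Bennett (1989) and Griewank (1992).

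**Caching and Task Systems.** Comparing against an optimum with less memory follows Sleator and Tarjan (1985). In dependency-aware caching (Dallot et al., 2024), an item's dependencies must stay cached with it, whereas a tensor outlives its arguments.

Our problem is not a metrical task system on resident sets, because computation costs are asymmetric. Appendix A in effect uses snapshots to reduce it to a task system on a hierarchically separated tree, a setting studied by Bartal et al. (1997) and Bubeck et al. (2019). We analyze the resulting problem directly, with a multilevel form of the exponential perturbations of Kalai and Vempala (2005). This makes each decision a single optimization problem.

**Other Techniques.** Proposition 4.1 uses the generator of Nisan (1992) in the manner of Indyk (2006). Butterfly graphs are a classical source of time–space tradeoffs (Savage and Swamy, 1978). He and Yu (2023) use minimum cuts to choose saved activations statically.

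## 6 Conclusion

With $m$ times the planner's memory, the worst-case price of not knowing the computation graph is $B(N/B)^{1/m}$, up to polylogarithmic factors. Extra memory removes the factor that grows with program length. It does not remove the factor $B$, which reflects a planner's ability to prepare many future reads in one pass. The small overheads observed for DTR must therefore rely on the structure of real models.

Our results do not close the polylogarithmic gap. They also leave open whether the optimal ratio can be attained deterministically, or in polynomial time, without scratch space.

## A Proof of Theorem 3.1

We first fix the scales, then define the algorithm, and then bound its cost.

### A.1 Phases and Scales

At operation $t$, let $n$ be the least of $B,2B,4B,\dots$ that is at least $t$. Let $T$ be the least power of two exceeding $\mathrm{OPT}_B(P_t)$. Both are nondecreasing in $t$ and known online. A *phase* is a maximal interval of operations with the same pair $(n,T)$. The algorithm empties its memory and restarts at each phase.

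The product $\rho_m(n)T$ grows by a factor of at least $2^{1/m}$ between phases. It never exceeds $4\rho_m(N)\,\mathrm{OPT}$. Hence
$$\sum_{\text{phases}}\rho_m(n)\,T=O(m)\,\rho_m(N)\,\mathrm{OPT}.\tag{1}$$

Within a phase, put
$$L=m-1,\qquad \lambda=\lceil2(n/B)^{1/m}\rceil,\qquad D_j=T/\lambda^j.$$
Then
$$\lambda\ge2,\qquad B\lambda\le3\rho_m(n),\qquad nD_L\le\rho_m(n)\,T.\tag{2}$$

### A.2 Algorithm Definition

A *state* is a subset of $\{1,\dots,n\}$ with at most $B$ elements. A *level-$j$ track* is a map from $\{1,\dots,n\}$ to states with at most $\lambda^j$ constant pieces. A *skeleton* is a tuple $\sigma=(\sigma_1,\dots,\sigma_L)$ in which $\sigma_j$ is a level-$j$ track. Its *$j$-prefix* is $(\sigma_1,\dots,\sigma_j)$. We set $\sigma_0(t)=\emptyset$. The set of skeletons does not depend on the graph.

Write $X\to_{t,D}X'$ if $X,X'\subseteq\{1,\dots,t\}$ and some sequence of moves on tensors $1,\dots,t$ leads from resident set $X$ to resident set $X'$, with cost at most $D$ and memory at most $B$.

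**Definition A.1.** A skeleton $\sigma$ *serves* $t$ if

- $\sigma_{j-1}(t)\to_{t,D_{j-1}}\sigma_j(t)$ for $1\le j\le L$, and
- $\sigma_L(t)\to_{t,D_L}X$ for some state $X$ containing $t$.

It is *alive at $t$* if it serves each of $1,\dots,t$. This depends only on $P_t$.

Let $\ell_j=\lambda^j(B+1)\lceil\ln(n+1)\rceil$. There are at most $(n+1)^B$ states, and a level-$j$ track is specified by $\lambda^j$ starting points and states. So there are at most $e^{\ell_j}$ such tracks, and at most $e^{\ell_1+\dots+\ell_j}\le e^{2\ell_j}$ different $j$-prefixes.

At the start of the phase, draw an independent exponential variable $G_u$ of mean 1 for each $j$-prefix $u$, for all $1\le j\le L$. Let $\mathrm{ch}_t(\sigma_j)$ count the indices $2\le i\le t$ with $\sigma_j(i)\ne\sigma_j(i-1)$. If $\sigma$ is alive at $t$, define
$$\mathrm{score}_t(\sigma)=\sum_{j=1}^L\frac{G_{(\sigma_1,\dots,\sigma_j)}-\mathrm{ch}_t(\sigma_j)}{\ell_j}.$$
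Otherwise its score is $-\infty$. Scores never increase with $t$. Let $\Phi_t$ be the maximum score. The *leader* $\sigma^t$ is the skeleton attaining it.

To perform operation $t$, the algorithm does the following.

1. It makes slot $j$ hold $\sigma^t_j(t)$ for every $j$. To do so, it finds the first slot that must change, discards that slot and all deeper ones, and rebuilds each from its predecessor.
2. It computes $t$ from slot $L$.

Slot 0 is always empty. Both steps use the move sequences of Definition A.1.

Each sequence is applied to a working set that starts as a copy of a slot. The actual resident set is the union of the slots and the working set. Thus a computation is skipped if its result is already resident, and an eviction is skipped if a slot holds the tensor. At most $m$ sets of size at most $B$ exist at once, so the memory is at most $mB$.

### A.3 Proof of Theorem 3.1

We use two lemmas, proved in Sec. A.4.

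**Lemma A.1.** *At every operation $t$ of the phase, some skeleton is alive.*

The leader is therefore alive, and it is almost surely unique.

**Lemma A.2.** *If $t-1$ and $t$ belong to the phase, then for each $1\le j\le L$,*
$$\Pr[\sigma^{t-1}\text{ and }\sigma^t\text{ have different }j\text{-prefixes}]\le\ell_j\,\mathbb E[\Phi_{t-1}-\Phi_t].$$

The expected maximum of $r$ exponentials of mean 1 is at most $1+\ln r$. Hence $\mathbb E\Phi_t\le\sum_j(1+2\ell_j)/\ell_j\le3L$. By Lemma A.1 and $\mathrm{ch}_t(\sigma_j)\le\ell_j$, we also have $\Phi_t\ge-L$. The expected total decrease of $\Phi$ in the phase is thus at most $4L$.

After the first operation of the phase, the set required in slot $j$ can change at $t$ for only two reasons.

- The leader's $j$-prefix changes. By Lemma A.2, this happens at most $4L\ell_j$ times in expectation.
- The current leader has $\sigma^t_j(t)\ne\sigma^t_j(t-1)$. Then $\Phi_{t-1}\ge\mathrm{score}_{t-1}(\sigma^t)\ge\Phi_t+1/\ell_j$. So this too happens at most $4L\ell_j$ times in expectation.

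Counting the first operation, slot $j$ changes at most $9L\ell_j$ times in expectation.

When $j$ is the first slot to change, step 1 costs at most $D_{j-1}+D_j+\dots\le2D_{j-1}$. Step 2 always costs at most $D_L$. Since $\ell_jD_{j-1}=O(\lambda BT\log n)$, equation (2) bounds the expected cost of the phase by
$$\sum_{j=1}^L18L\,\ell_jD_{j-1}+nD_L=O(m^2\log n)\,\rho_m(n)\,T.$$
Summing over phases with (1) and $n\le2N$ proves the theorem. ∎

### A.4 Proofs of Intermediate Results

**Proof of Lemma A.1.** Fix an optimal schedule for $P_t$, and call the cost it has incurred so far its *clock*. For $i\le t$, let $\tau_i<T$ be the clock just after $i$ is first computed.

Let $\sigma_j(i)$ be the resident set at the first moment when the clock is at least $D_j\lfloor\tau_i/D_j\rfloor$. For $j=0$ this is the initial empty set. For $i>t$, put $\sigma_j(i)=\sigma_j(t)$. The integer $\lfloor\tau_i/D_j\rfloor$ is nondecreasing in $i$ and less than $\lambda^j$, so $\sigma_j$ is a level-$j$ track.

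Fix $i\le t$. Since $\lambda$ is an integer, the thresholds $D_j\lfloor\tau_i/D_j\rfloor$ are nondecreasing in $j$. They are also at most $\tau_i$. The chosen moments therefore occur in order of $j$, no later than the moment just after $i$ is first computed. Up to then the schedule uses only tensors $1,\dots,i$. From the $j$th chosen moment until then, it spends less than $D_j$. The stretches between these moments show that $\sigma$ serves $i$. ∎

**Proof of Lemma A.2.** Fix a $j$-prefix $u$ and condition on all variables except $G=G_u$. Say that $u$ *leads* when it is the leader's $j$-prefix. We show that
$$\Pr[u\text{ leads at }t-1\text{ but not at }t]\le\mathbb E\big[\ell_j(\Phi_{t-1}-\Phi_t)\,\mathbf 1\{u\text{ leads at }t-1\}\big].\tag{3}$$
Removing the conditioning and summing over $u$ then gives the lemma.

Let $a$ and $a'$ be $\ell_j$ times the best score of a skeleton extending $u$, at $t-1$ and $t$ respectively, with $G$ replaced by 0. Define $b$ and $b'$ likewise for skeletons not extending $u$. These four values do not depend on $G$. They satisfy $a'\le a$ and $b'\le b$, and
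$$\ell_j\Phi_{t-1}=\max(a+G,b),\qquad \ell_j\Phi_t=\max(a'+G,b').$$

If $a=-\infty$ or $b'=-\infty$, the left side of (3) is zero. Otherwise put $\theta=\max(0,b-a)$ and $\theta'=b'-a'$, where $\theta'$ may be $+\infty$. Up to null events, $u$ leads at $t-1$ exactly when $G>\theta$, and at $t$ exactly when $G>\theta'$. So we may assume $\theta'>\theta$. The left side of (3) is then $e^{-\theta}-e^{-\theta'}$.

When $G>\theta$,
$$\ell_j(\Phi_{t-1}-\Phi_t)=\min(a-a',\;a+G-b')\ge\min(\theta'-\theta,\;G-\theta).$$
Both comparisons follow from $\theta\ge b-a\ge b'-a$. The right side of (3) is therefore at least
$$\int_\theta^{\theta'}\Pr[G>x]\,dx=e^{-\theta}-e^{-\theta'}.\qquad∎$$

### A.5 Proof of Proposition 4.1

Here "polynomial" refers to the parameters in the proposition. Since $\lambda^L\le3^mn$, a skeleton has a description of polynomial length. Since costs are positive integers, the sequences in Definition A.1 have polynomial length. So being alive is an NP property, and the oracle can also determine $T$. If each $G_u$ is computable from $u$ in polynomial time, binary search with the oracle finds the leader and its move sequences. It remains to generate the variables succinctly.

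First write $G_u=-\ln U_u$ with $U_u$ uniform, and approximate it from the first $q$ bits of $U_u$. Break ties between scores lexicographically. When $U_u\ge2^{-q/2}$, the error is $O(2^{-q/2})$. The difference between the true scores of two distinct alive skeletons has density at most $\ell_L$. There are only exponentially many prefixes and pairs of skeletons. By a union bound, a polynomial $q$ preserves all leaders in the phase with probability at least $1-1/n$.

Now fix the program. All leaders of the phase can be found in one pass over the random bits, taking prefixes in depth-first order. The pass stores only the variables on the current path and, for each $t$, the best skeleton and score so far. So the event "slot $j$ changes at $t$" is decided by a read-once branching program of width and length at most $2^S$, for a polynomial $S\ge\log n$.

Nisan (1992) gives a generator that stretches $O(S^2)$ random bits to $2^S$ bits, each computable in time polynomial in $S$, and changes the acceptance probability of every such branching program by at most $2^{-S}$. We take the bits from this generator. The two modifications add at most 2 to the expected number of changes of each slot in a phase, so the cost bound of Sec. A.3 still holds. ∎

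## B Proof of Theorem 3.2

In each part we give a distribution on programs. We bound $\mathrm{OPT}$ for every program in its support, and bound from below the expected cost of any deterministic online algorithm. Averaging over the random choices of a randomized algorithm then gives a fixed program with the claimed ratio.

We use one observation in both parts. Suppose that at some moment there is a dependency path of nonresident tensors ending at an operation $r$. Then every tensor on the path must be computed between that moment and the next computation of $r$. This follows by induction backward along the path.

### B.1 Proof of Part (a)

**Network definition.** Put
$$k=\Big\lfloor\frac{B}{10m^2}\Big\rfloor\ge1,\qquad w=B-3km-2,\qquad\lambda=\Big\lfloor\Big(\frac N{12B}\Big)^{1/m}\Big\rfloor\ge8.$$
Since $(m+1)(3km+2)\le10km^2\le B$, we have
$$(m+1)w\ge mB.\tag{4}$$
For $0\le j\le m$, let $b_j=\lambda^j\lceil2B/k\rceil$ and $d_j=kb_j$. Then $2B\le d_0\le3B$.

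The program has steps $i=1,\dots,2d_m$. Step $i$ computes a tensor $v_i$ and then a terminal tensor $r_i$. There are $4d_m\le N$ operations in all. The arguments of $v_i$ are those of $v_{i-w},\dots,v_{i-1}$ that exist.

For each scale $0\le j<m$ and each multiple $e$ of $b_j$ in $(d_m,2d_m]$, the operation $r_e$ reads $v_x$, for an independent uniform index
$$x\in(e-3d_j,\;e-2d_j].$$
The operations $r_i$ have no other arguments. The replay footprint is at most $w+1\le B$.

**Static cost.** During step $i$, keep $v_{i-w},\dots,v_i$, the tensor $r_i$, and every computed $v_x$ that some $r_e$ with $e\ge i$ will read. At scale $j$, such an $e$ lies in $[i,i+3d_j)$, which contains $3k$ multiples of $b_j$. The memory is at most $w+2+3km=B$. Nothing is recomputed, so $\mathrm{OPT}=4d_m$.

**Online cost.** For $i>d_m$, consider the moment just after $v_i$ is first computed. Call step $i$ *$j$-poor* if, at that moment, fewer than $w$ of the tensors $v_y$ with $y\in(i-d_{j+1},\,i-d_j]$ are resident.

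These $m$ ranges are disjoint from one another and from $[i-w,i]$. The $w+1$ tensors $v_{i-w},\dots,v_i$ are resident, so by (4) fewer than $mw$ other tensors are. Every step $i>d_m$ is therefore $j$-poor for some $j$. Fix a scale $j$ for which the expected number of $j$-poor steps is at least $d_m/m$.

Partition $(d_m,2d_m]$ into blocks $(e-b_j,e]$, where $e$ is a multiple of $b_j$. In expectation, at least $d_m/(mb_j)$ blocks contain a $j$-poor step.

Consider the first $j$-poor step $i$ of such a block. The range
$$J=(e-d_{j+1},\;e-2d_j]$$
is contained in $(i-d_{j+1},\,i-d_j]$, so it has fewer than $w$ resident tensors. The scale-$j$ index $x$ of $r_e$ has not yet influenced the algorithm. Conditioned on the history, it is uniform among $d_j\ge2w$ indices in $J$. So $v_x$ is nonresident with probability at least $1/2$.

In that case, list the nonresident $v_y$ with $y\in J$ and $y\le x$ in order. Consecutive indices differ by at most $w$, so these tensors form a dependency path to $r_e$. Their number is at least
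$$d_{j+1}-3d_j-w\ge d_{j+1}/2.$$
All of them must be computed before the block ends.

Different blocks occupy disjoint periods of time. The expected online cost is thus at least
$$\frac{d_m}{mb_j}\cdot\frac{d_{j+1}}4=\frac{k\lambda}{16m}\,\mathrm{OPT}.$$
Finally, $k\ge B/(20m^2)$ and $\lambda\ge(N/B)^{1/m}/24$, which gives the ratio $\Omega(\rho_m(N)/m^3)$. ∎

### B.2 Proof of Part (b)

**Network definition.** Let $q=2^h$ be the least power of two that is at least $2M$. If $B<h+2$, the claim is trivial because every ratio is at least 1. Otherwise let $k=\lfloor B/(h+2)\rfloor$.

The butterfly has tensors $(l,x)$ for $0\le l\le h$ and $x\in\{0,1\}^h$. The *inputs* $(0,x)$ have no arguments. For $l\ge1$, the arguments of $(l,x)$ are $(l-1,x)$ and $(l-1,x')$, where $x'$ is $x$ with bit $l$ flipped. The tensors $(h,x)$ are the *outputs*.

Any set $Q$ of at most $k$ outputs can be computed with memory $(h+2)k\le B$, computing no tensor twice. Indeed, deleting the top level leaves two butterflies of height $h-1$, and $Q$ has at most $k$ arguments in each. Compute the first group recursively and keep it, compute the second group, and then compute $Q$. The memory $M_h$ satisfies $M_0\le k$ and $M_h\le\max(k+M_{h-1},3k)$. Call this procedure a *pass*. It costs at most $q(h+1)$.

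Cover all outputs by $\lceil q/k\rceil$ passes. The program lists the butterfly's tensors in the order in which these passes first compute them. It continues with $q$ terminal operations, each reading an independent uniform output. Its length is $q(h+2)\le4M\log(16M)\le N$.

**Static cost.** Run the passes above, and then one pass for each group of $k$ consecutive reads. This gives
$$\mathrm{OPT}\le2\lceil q/k\rceil q(h+1)+q\le5q^2(h+1)/k.$$

**Online cost.** Consider the resident set just before a read is revealed. There is a unique path from input $(0,y)$ to output $(h,x)$. Its level-$l$ tensor takes bits $1,\dots,l$ from $x$ and the rest from $y$. For independent uniform $x$ and $y$, this tensor is uniform in its level. The path therefore meets the resident set with probability at most $M/q\le1/2$.

So, in expectation, at least $q/2$ inputs start a nonresident path to the requested output. Each must be recomputed. The $q$ reads cost at least $q^2/2$ in expectation, and the ratio is at least $k/(10(h+1))=\Omega(B/\log^2M)$. ∎

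## C Proof of Theorem 4.2

### C.1 Regions and Cuts

For a set $S$ of tensors, let
$$\overline S=S\cup\bigcup_{v\in S}A(v),\qquad \partial S=\overline S\setminus S.$$
Thus $\partial S$ is what must be stored in order to recompute $S$. For $\mu>0$, define
$$f_\mu(S)=s(\partial S)+\mu\,c(S),\qquad g_\mu(I)=\min_{S\supseteq I}f_\mu(S).$$
The function $f_\mu(S)=s(\overline S)-s(S)+\mu c(S)$ is a coverage function plus a modular function, so it is submodular.

Arguments precede their readers, so
$$\partial(S\cap\{1,\dots,t\})\subseteq\partial S.\tag{5}$$
For $I\subseteq\{1,\dots,t\}$, the minimum defining $g_\mu(I)$ is therefore attained within $P_t$. It is a minimum cut problem, as shown in Sec. C.4.

Call $S$ *$\delta$-tight for $(I,\mu)$* if $S\supseteq I$ and $f_\mu(S)\le g_\mu(I)+\delta$. A tight set may contain tensors that have not yet been revealed.

We use two lemmas, proved in Sec. C.4.

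**Lemma C.1 (Replay).** *Let $t$ be the current operation and $E\subseteq\{1,\dots,t\}$, and suppose $\partial E$ is held in memory. Let $Y\subseteq\overline E$ consist of arguments of revealed operations. Then $Y$ can be made resident at cost at most $c(E)$, using memory at most $W$ beyond $Y$ and the tensors already held.*

**Lemma C.2 (Stable cut).** *Let $I\subseteq\{1,\dots,t\}$ and $0<\delta<1$. From $P_t$ one can compute in polynomial time a set $Z$ such that:*

1. *$Z$ is a union of subsets of $\{1,\dots,t\}$ that are $\delta$-tight for $(I,\mu)$;*
2. *$f_\mu(Z)\le g_\mu(I)/(1-\delta)$;*
3. *$\partial S\subseteq\overline Z$ for every set $S$ that is $\delta$-tight for $(I,\mu)$.*

### C.2 Algorithm Definition

Use the phases and scales of Sec. A.1, except that $T$ is now the least power of two exceeding $c(\{1,\dots,t\})$. Since this cost is at most $\mathrm{OPT}$, equations (1) and (2) still hold. Put $\eta=\varepsilon/m$, and for $1\le j\le L$ put
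$$\mu_j=\varepsilon B/D_j,\qquad\delta_j=(m-j)\eta.$$
Write $f_j$ and $g_j$ for $f_{\mu_j}$ and $g_{\mu_j}$.

Level $j$ maintains an interval $I_j$ of recent operations, a set $Z_j$, and a number $\gamma_j$. Slot $j$ holds $\partial Z_j$, and slot 0 is empty. All intervals and slots are empty at the start of a phase.

On operation $t$, process the levels $j=1,\dots,L$ in order:

1. Append $t$ to $I_j$.
2. If $g_j(I_j)>(1+\varepsilon)B$, level $j$ *overflows*. Empty the intervals and slots of levels $j,\dots,L$, and leave the loop.
3. Otherwise, if $I_j=\{t\}$ or $g_j(I_j)>\gamma_j+\eta$, *refresh* level $j$. Set $\gamma_j=g_j(I_j)$, and obtain $Z_j$ from Lemma C.2 with $I_j$, $\mu_j$ and $\delta_j$. Empty slot $j$ and compute $\partial Z_j$ from slot $j-1$.

Finally, compute $A(t)$ and then $t$. Use slot $j-1$ for this if level $j$ overflowed, and slot $L$ if no level did. The replays used for these computations are specified below.

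### C.3 Proof of Theorem 4.2

**Memory.** Lemma C.2 gives
$$f_j(Z_j)\le\frac{(1+\varepsilon)B}{1-\varepsilon}\le(1+3\varepsilon)B\le2B.\tag{6}$$
So each slot has size at most $(1+3\varepsilon)B$. The set $A(t)\cup\{t\}$ has size at most $B$, because $\mathrm{OPT}$ is finite. Replays use at most $W$ more. The total is at most $(1+3\varepsilon)mB+W$.

**Cost of one replay.** We claim that each computation from slot $j$ costs at most $6D_j/\varepsilon$. For $j=0$, apply Lemma C.1 with $E=\{1,\dots,t\}$, which has empty boundary and cost less than $D_0$.

Now let $j\ge1$. Level $j$ has just been processed without overflowing. Let $S^*\subseteq\{1,\dots,t\}$ attain $g_j(I_j)$. Then $f_j(S^*)\le\gamma_j+\eta$ and $f_j(S^*)\le2B$. The interval at the last refresh of level $j$ is contained in $I_j$. So Lemma C.2(3) gives
$$R\supseteq I_j\ \text{ and }\ f_j(R)\le\gamma_j+\delta_j\quad\Longrightarrow\quad\partial R\subseteq\overline{Z_j}.\tag{7}$$
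If $E$ is the union of $Z_j$ with any number of such sets $R$, then $\partial E\subseteq\partial Z_j$. Thus $E$ can be replayed from slot $j$.

To compute $t$, take $E=Z_j\cup S^*$. The set $S^*$ satisfies the hypothesis of (7) because $\eta\le\delta_j$. Also $t\in E$, so $A(t)\subseteq\overline E$. The replay does not compute $t$ itself, so $c(E)$ covers that last computation too.

To load slot $j+1$, take $E=Z_j\cup S^*\cup Z_{j+1}$. The set $Z_{j+1}$ is a union of sets $S$ that are $\delta_{j+1}$-tight for $(I_{j+1},\mu_{j+1})$. Since $I_{j+1}\subseteq I_j$, each has $S\cap S^*\supseteq I_{j+1}$. Submodularity and $\mu_{j+1}\ge\mu_j$ give
$$\begin{aligned}f_j(S\cup S^*)&\le f_j(S^*)+f_j(S)-f_j(S\cap S^*)\\&\le f_j(S^*)+f_{j+1}(S)-f_{j+1}(S\cap S^*)\\&\le\gamma_j+\eta+\delta_{j+1}=\gamma_j+\delta_j.\end{aligned}$$
So (7) applies to each $S\cup S^*$, and $\partial E\subseteq\partial Z_j$. Also $\partial Z_{j+1}\subseteq\overline E$.

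In both cases $E$ is a union of at most three sets. By (6) and $f_j(S^*)\le2B$, each has cost at most $2B/\mu_j=2D_j/\varepsilon$. This proves the claim.

**Number of refreshes.** Fix an optimal schedule for the whole program. For an interval $I=[a,t]$, consider the stretch from just after the first computation of $a-1$ through the first computation of $t$. (For $a=1$, start at the beginning.) Let $\mathrm{opt}(I)$ be its cost, and let $S\supseteq I$ be the set of tensors it computes. All of $\partial S$ is resident when the stretch begins. Hence
$$g_j(I)\le B+\mu_j\,\mathrm{opt}(I).$$
An overflow at level $j$ therefore implies $\mathrm{opt}(I_j)>D_j$.

Let $C$ be the value of $\mathrm{opt}$ on the whole phase. The intervals that overflow at level $j$ are disjoint, so there are at most $C/D_j$ of them. Level $j$ starts a new interval at most
$$1+\sum_{i\le j}C/D_i\le1+2C/D_j$$
times. Within one interval, each refresh after the first raises $\gamma_j$ by more than $\eta$. So each interval has at most $1+(1+\varepsilon)B/\eta=O(mB/\varepsilon)$ refreshes.

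**Total cost.** The refreshes in a phase cost at most
$$\sum_{j=1}^L\Big(1+\frac{2C}{D_j}\Big)\,O\Big(\frac{mB}\varepsilon\Big)\,\frac{6D_{j-1}}\varepsilon=O\Big(\frac{mBT+m^2B\lambda C}{\varepsilon^2}\Big).$$
Computing the operations at which some level overflows costs at most $6m\lambda C/\varepsilon$. Computing the others costs at most $6nD_L/\varepsilon$. By (2), the phase costs
$$O(\varepsilon^{-2})\,\rho_m(n)\,(mT+m^2C).$$
The values $C$ sum to at most $\mathrm{OPT}$ over all phases. Together with (1), this gives total cost $O(m^2/\varepsilon^2)\,\rho_m(N)\,\mathrm{OPT}$. Each operation requires polynomially many minimum cut computations. ∎

### C.4 Proofs of Intermediate Results

**Proof of Lemma C.1.** Compute, in program order, those tensors of $E$ that some revealed operation reads. The arguments of each lie in $\partial E$ or earlier in this list, and the list includes $Y\cap E$. Evict a tensor once no later member of the list reads it, unless it is in $Y$ or was already held.

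All tensors in the list are nonterminal. When $v$ is computed, every temporary tensor other than $v$ precedes $v$ and is read by a nonterminal operation numbered at least $v$. The temporaries are thus a subset of what the run defining $W$ holds when it computes $v$. ∎

**Proof of Lemma C.2.** Write $f=f_\mu$ and $g=g_\mu(I)$, and say "tight" for $\delta$-tight.

*The flow network.* Take a source, a sink, and two nodes $v^-$ and $v^+$ for each $v\le t$. Add these arcs:

- source $\to v^+$ with infinite capacity, for $v\in I$;
- $v^+\to u^-$ with infinite capacity, for $u\in A(v)$;
- $v^-\to v^+$ with capacity $s(v)$;
- $v^+\to$ sink with capacity $\mu c(v)$.

For $I\subseteq S\subseteq\{1,\dots,t\}$, the cut with source side
$$K(S)=\{\text{source}\}\cup\{v^+:v\in S\}\cup\{v^-:v\in\overline S\}$$
has capacity $f(S)$. Conversely, a finite cut with source side $K$ has capacity at least $f(S)$, where $S=\{v:v^+\in K\}\supseteq I$. The maximum flow therefore has value $g$.

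We can also find a tight $S\subseteq\{1,\dots,t\}$ with a given tensor $h$ in $\partial S$, if one exists. For each reader $v$ of $h$, compute a minimum cut with $v^+$ on the source side and $h^+$ on the sink side.

*The construction.* Start with $Z$ equal to a set attaining $g$ within $\{1,\dots,t\}$. Scan $h=1,\dots,t$ in increasing order. If $h\notin\overline Z$ and some tight $S\subseteq\{1,\dots,t\}$ has $h\in\partial S$, add one such $S$ to $Z$. Property 1 is immediate.

*Property 2.* Let $S_1,\dots,S_p$ be the sets added, at $h_1<\dots<h_p$. Each addition raises $f(Z)$ by at most $f(S_i)-f(Z\cap S_i)\le\delta$. It suffices to show $p\le g/(1-\delta)$, since then $f(Z)\le g+p\delta\le g/(1-\delta)$.

The network is acyclic, and tensor indices never increase along a path. Decompose a maximum flow into weighted source-to-sink paths. Let $\mathcal F_i$ consist of the paths whose *first* arc leaving $K(S_i)$ is $h_i^-\to h_i^+$. The other arcs leaving $K(S_i)$ have total capacity $f(S_i)-s(h_i)\le g+\delta-1$. So $\mathcal F_i$ has weight at least $1-\delta$.

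These families are disjoint. For $i<l$, the construction gives $h_l\notin\overline{S_i}$, so $h_l^-\notin K(S_i)$. A path in both $\mathcal F_i$ and $\mathcal F_l$ would visit $h_l^-$ before $h_i^-$, because $h_l>h_i$. It would then have left $K(S_i)$ before reaching $h_i^-$, contrary to the definition of $\mathcal F_i$. Hence $p(1-\delta)\le g$.

*Property 3.* For tight subsets of $\{1,\dots,t\}$, this follows from the scan, since $\overline Z$ only grows. Let $S$ be any tight set, and let $S'=S\cap\{1,\dots,t\}$. By (5),
$$g\le f(S')\le f(S)-s(\partial S\setminus\partial S')\le g+\delta-s(\partial S\setminus\partial S').$$
Thus $S'$ is tight and $s(\partial S\setminus\partial S')<1$. Every size is at least 1, so $\partial S=\partial S'\subseteq\overline Z$. ∎
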